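# The Parametric Complexity of Global Minimum Cuts with Many Nonnegative Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the edges of an $n$-node graph carry $k$ nonnegative cost functions. The minimum cut value under their convex combinations is a piecewise linear function, and its number of pieces is the *parametric complexity*. Karger bounded the worst case, for fixed $k$, between $\Omega(n^{k/2})$ and $O(n^{k+1})$. We prove that for large $k$ neither exponent is correct. There is an absolute constant $\gamma$ with $0.55\le\gamma<1$ such that the parametric complexity is always at most $n^3(kn)^{\gamma k}$, and is $\Omega(n^{(\gamma-\varepsilon)k})$ in the worst case for every $\varepsilon>0$ and every sufficiently large fixed $k$. Four criteria already give $\Omega(n^{2.2})$ pieces. The same constant governs near-minimum cuts, $k$-approximate Pareto sets, and hypergraphs of fixed rank. We characterize $\gamma$ by an extremal problem on lists of edges, but do not determine its value.

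## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes, and let $c^1,\dots,c^k:E\to\mathbb R_+$ be nonnegative cost functions, called *criteria*. A *cut* is a node set $C$ with $\emptyset\ne C\ne V$, which we identify with its complement. Its cost $c^i(C)$ is the total $c^i$-cost of the edges crossing it. A cut is *Pareto optimal* if no other cut is at least as cheap in all criteria and cheaper in one.

The usual way to find such cuts is to minimize a weighted sum. Let $S^k$ be the simplex of vectors $\mu\ge0$ with $\sum_i\mu_i=1$, and put
$$c_\mu=\sum_{i=1}^k\mu_ic^i,\qquad f(\mu)=\min_C c_\mu(C).$$
The function $f$ is concave and piecewise linear on $S^k$. The number of facets of its graph is the *parametric complexity* of the instance. We write $P_k(n)$ for its maximum over all graphs with at most $n$ nodes and $k$ nonnegative criteria. Our subject is how the exponent of $P_k(n)$ grows with $k$.

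Mulmuley [15] studied the case $k=2$, and Armon and Zwick [4] gave a pseudo-polynomial algorithm for the Pareto optimal cuts when $k$ is fixed. Aissi, Mahjoub, McCormick and Queyranne [1,2] obtained the first strongly polynomial bounds on the parametric complexity. The bounds in [1] are $O(n^3)$ for two criteria and $O(|E|^kn^2\log^{k-1}n)$ for fixed $k$. The latter also allows costs of either sign, as long as the combined costs stay positive. For nonnegative criteria and fixed $k$, Karger [13] proved
$$\Omega(n^{k/2})\le P_k(n)\le O(n^{k+1}).$$
To our knowledge these are the best published bounds for general $k$. Beideman, Chandrasekaran and Xu [6] showed that the maximum number of Pareto optimal cuts lies between $\Omega(n^k)$ and $O(n^{3k-1})$. For related algorithms, see [3,7,9].

Each of Karger's exponents is a natural candidate for the truth. The exponent $k/2$ results from spending two criteria on each degree of freedom of the cut, and it is also the exponent in the Upper Bound Theorem for polytopes. The exponent $k$ counts the ways to divide about $n$ contractions among $k$ criteria.

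In this paper we rule out both. We show that the exponent is $(\gamma+o(1))k$ as $k\to\infty$, for a constant $\gamma$ with $0.55\le\gamma<1$. In particular, for large fixed $k$, the worst-case number of cuts that minimize a weighted sum with $f(\mu)>0$ is smaller, by a factor $n^{\Omega(k)}$, than the worst-case number of Pareto optimal cuts. The margin that we prove below $1$ is very small, namely $\gamma\le 30000/30001$. Our upper bound therefore improves on Karger's only for large $k$.

We start from Karger's random interleaving [13], which turns the criteria into $k$ lists of edges. The lower bound comes from graphs formed by two partial rotations of a cycle. We generate them by reversing a Euclid-like induction. The idea of such an induction is borrowed from the theory of systems of isometries [10,11] and the Rauzy gasket [5]. The upper bound uses random sampling in the spirit of Clarkson and Shor [8], together with the fact that about $n$ edges taken from random prefixes of the lists leave many nodes isolated.

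Section 2 proves the main theorem. Section 3 extends it to near-minimum cuts, approximate Pareto sets and hypergraphs.

## 2 Complexity for $k$ Nonnegative Criteria

### 2.1 The Growth Rate of the Parametric Complexity

**Theorem 1** *There is a constant $\gamma$ with $0.55\le\gamma\le30000/30001$ that has the following properties.*

*(a) $P_k(n)\le n^3(kn)^{\gamma k}$ for all $k,n\ge2$.*

*(b) For every $\varepsilon>0$ and every sufficiently large fixed $k$, we have $P_k(n)=\Omega(n^{(\gamma-\varepsilon)k})$.*

The proof uses the following notions. A *system of $k$ lists* on a node set $V$ consists of $k$ finite sequences of edges, where an edge is any pair of distinct nodes. Its *size* is the total length of the lists. For $y\in\mathbb Z_+^k$, let $G(y)$ be the graph on $V$ formed by the first $y_i$ edges of list $i$, for $i=1,\dots,k$. If list $i$ has fewer than $y_i$ edges, all of them are used.

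A cut is a *prefix cut* if its two sides are the connected components of some $G(y)$. Let $T_k(n)$ be the maximum number of prefix cuts in a system of $k$ lists on at most $n$ nodes. Deleting an edge that closes a cycle with earlier edges of its own list does not change the prefix cuts. When bounding $T_k(n)$, we may therefore assume that every list is a forest.

A *two-terminal system* has in addition two distinguished nodes $s\ne t$. A vector $a\in\mathbb Z_+^k$ is *tight* if

1. $G(a)$ has exactly two components, one containing $s$ and the other containing $t$; and
2. for every $i$, list $i$ has an edge in position $a_i+1$, and this edge joins the two components.

Distinct tight vectors give distinct prefix cuts, because $a_i+1$ is the position of the first edge of list $i$ that crosses the cut. A system of size $m$ that has a tight vector has at most $m+1$ nodes.

We define
$$\gamma=\sup\frac{\ln M}{k\ln m},\tag{1}$$
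where the supremum is over all $k$ and all two-terminal systems of $k$ lists with size $m\ge2$ and $M\ge1$ tight vectors. Since $M\le m^k$, we have $\gamma\le1$.

Part (a) of the first lemma is Karger's interleaving argument [13], which we include for completeness.

**Lemma 1** *(a) In a graph with at most $n$ nodes and $k$ nonnegative criteria, at most $\binom n2T_k(n)$ cuts are minimum for some $\mu\in S^k$ with $f(\mu)>0$. Hence $P_k(n)\le\binom n2T_k(n)$.*

*(b) If a two-terminal system of $k$ lists on at most $n$ nodes has $M$ tight vectors, then $P_k(n)\ge M$.*

*Proof.* (a) For every $i$ and every edge $e$ with $c^i(e)>0$, draw an independent exponential variable $\xi^i_e$ of rate $c^i(e)$. Let list $i$ contain these edges in increasing order of $\xi^i_e$.

Fix $\mu$ with $f(\mu)>0$. The keys $\min_i\xi^i_e/\mu_i$, where undefined terms count as $\infty$, are independent exponential variables of rates $c_\mu(e)$. Contracting edges in increasing order of their keys is therefore the random contraction algorithm for $c_\mu$. When two nodes remain, it yields any given minimum cut with probability at least $\binom n2^{-1}$ [14].

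The edges with key at most $\tau$ form $G(y)$ for $y_i=|\{e:\xi^i_e\le\mu_i\tau\}|$. So every cut under consideration is a prefix cut with probability at least $\binom n2^{-1}$. The lists do not depend on $\mu$, and taking expectations gives the first statement.

For the second, either $f\equiv0$ and there is one facet, or $f$ is positive on the relative interior of $S^k$. In the latter case each facet is defined by a cut that we have counted.

(b) Let $m$ be the size of the system and let $K>m$. Take one edge for every list entry. The edge in position $j$ of list $i$ has cost $K^{-j}$ in criterion $i$ and cost $0$ in the other criteria.

For a tight vector $a$, use the multipliers $K^{a_i+1}$, which can be rescaled to lie in $S^k$. The edges of $G(a)$ then cost at least $K$, and all other edges cost at most $1$. The cut given by $a$ costs at most $m$. Every other cut is crossed by an edge of $G(a)$ and costs at least $K$. So the cut given by $a$ is the unique minimum at a relative interior point of $S^k$, and it defines a facet of its own. □

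**Lemma 2** *Let $A$ and $B$ be two-terminal systems with $k_A,k_B$ lists, sizes $m_A,m_B$, and $M_A,M_B$ tight vectors.*

*(a) There is a two-terminal system with $k_A+k_B$ lists, size $m_A+m_B$, and at least $M_AM_B$ tight vectors.*

*(b) If $k_A=k_B$, there is a two-terminal system with $k_A$ lists, size $m_Am_B$, and at least $M_AM_B$ tight vectors.*

*Proof.* (a) Take disjoint copies of $A$ and $B$, identify their nodes $s$, and identify their nodes $t$. The concatenation of two tight vectors is tight.

(b) Replace every list entry $g$ of $B$ by a new copy $A_g$ of $A$, whose terminals are identified with the ends of $g$. Keep the terminals of $B$. Write $(e,g)$ for the copy in $A_g$ of the entry $e$ of $A$.

The new list $i$ consists of all pairs $(e,g)$ with $e$ in list $i$ of $A$, sorted by the position of $e$. Among pairs with the same $e$, those with $g$ in list $i$ of $B$ come first, in the order of that list.

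Let $a$ be tight for $A$, let $b$ be tight for $B$, and put $y_i=a_im_B+b_i$. Within each $A_g$, the graph $G(y)$ contains the prefix graph of $a$. If $g$ is among the first $b_i$ entries of list $i$ of $B$, it contains one more edge of $A_g$, and this edge joins the two components. Otherwise it contains no further edge of $A_g$.

Thus every node of $A_g$ is connected to a terminal of $A_g$, and the two terminals are connected within $A_g$ exactly when $g$ belongs to the prefix graph of $b$. Hence $G(y)$ has two components, and they separate $s$ from $t$.

The next entry of list $i$ is $(e,g)$, where $e$ and $g$ are the next entries of list $i$ in $A$ and in $B$. It joins the two components, so $y$ is tight. Since $b_i<m_B$, the vector $y$ determines $a$ and $b$. □

The numerical bounds on $\gamma$ come from Theorems 2 and 3, which are proved in Sections 2.2 and 2.3 without using Theorem 1.

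*Proof. (of Theorem 1)* Consider a system of $k$ forests on at most $n$ nodes, and fix a node $s$. Some node $t$ is separated from $s$ by at least a $1/n$ fraction of the prefix cuts. Append the edge $\{s,t\}$ to every list. The size is now at most $kn$.

Each prefix cut separating $s$ from $t$ gives its own tight vector, obtained by extending every prefix until the next edge crosses the cut. By (1),
$$T_k(n)\le n(kn)^{\gamma k}.\tag{2}$$
Together with Lemma 1(a), this proves (a).

Now take a two-terminal system with $k_0$ lists, size $m\ge2$, and $M\ge1$ tight vectors. Let $k\ge k_0$ and $r=\lfloor k/k_0\rfloor$. By Lemma 2(b), for every $h\ge1$ there is a system with $k_0$ lists, size $m^h$, and at least $M^h$ tight vectors.

Using Lemma 2(a), combine $r$ copies of it with $k-rk_0$ copies of the system consisting of the single edge $\{s,t\}$. The result has $k$ lists, at most $km^h+1$ nodes, and at least $M^{hr}$ tight vectors. Take the largest $h$ with $km^h+1\le n$. By Lemma 1(b), for fixed $k$,
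$$\min\{P_k(n),T_k(n)\}=\Omega\big(n^{\lfloor k/k_0\rfloor\ln M/\ln m}\big).\tag{3}$$
Choosing a system whose ratio in (1) exceeds $\gamma-\varepsilon/2$ proves (b).

Finally, Theorem 2 gives $\gamma\ge2.2/4=0.55$. Comparing (3) with Theorem 3 and letting $k\to\infty$ shows that every ratio in (1) is at most $30000/30001$. □

### 2.2 A Lower Bound from Four Criteria

**Theorem 2** *For every sufficiently large $m$ there is a two-terminal system with four lists, size at most $m$, and $\Omega(m^{2.2})$ tight vectors. Consequently $P_k(n)=\Omega(n^{2.2\lfloor k/4\rfloor})$ for every fixed $k\ge4$.*

A *configuration* consists of positive integers $x_1,x_2$ and four points $u_1,v_1,u_2,v_2\in\mathbb Z_n$, where $n=x_1+x_2$ is its *order*. Put $e_i(j)=\{u_i+j,\,v_i+j\}$. The *graph* of the configuration has node set $\mathbb Z_n$ and two bands of edges:
$$e_1(j)\quad(0<j<x_1),\qquad\qquad e_2(j)\quad(-x_2<j<0).$$
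The four edges $e_i(0)$ and $e_i(x_1)=e_i(-x_2)$, for $i=1,2$, are its *end edges*. They are not included in the bands.

A configuration is *good* if

- (G1) its graph has exactly two components, and every end edge joins them;
- (G2) no three consecutive nodes lie in the same component;
- (G3) $x_1,x_2\ge3$, the four points are distinct, and the chords $u_1v_1$ and $u_2v_2$ of the circle $\mathbb Z_n$ do not cross.

For example, let $(x_1,x_2)=(4,5)$ and $(u_1,v_1,u_2,v_2)=(5,3,2,6)$. The edges are $46,57,68$ and $27,38,04,15$. The components are $\{0,3,4,6,8\}$ and $\{1,2,5,7\}$, and the end edges are $35,07,26,16$. This configuration is good, and we call it the *root*.

In a good configuration, let $q_i$ be the length of the arc between $u_i$ and $v_i$ that avoids the other two points. These two arcs are disjoint, so
$$q_1+q_2<x_1+x_2.\tag{4}$$

We obtain new configurations as follows. Choose integers $U_i\equiv u_i$ and $V_i\equiv v_i\pmod n$ such that $U_2$ and $V_2$ lie strictly between $U_1$ and $V_1$. Choices that differ by a common multiple of $n$ are regarded as equal. Put $p=|U_1-V_1|$. The resulting *child of type 1* has
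$$x_1^+=x_1+p,\qquad x_2^+=x_2,\qquad n^+=n+p,$$
and its points are $U_1,V_1,U_2,V_2$ modulo $n^+$.

Children of type 2 are defined by exchanging the indices $1$ and $2$. The reflection $w\mapsto-w$ exchanges the roles of the two bands, so it suffices to prove statements about children for type 1.

*Proof. (of Theorem 2)* We first count good configurations up to rotation, that is, up to adding a common element to the four points.

**Claim 1.** Every child of a good configuration is good.

*Proof.* Condition (G3) is immediate. Let $U=\min\{U_1,V_1\}$. All intervals below consist of integers. Choose any $z$ with $U-n+1\le z\le U-x_2$, and represent $\mathbb Z_{n^+}$ by $W=[z,z+n^+)$. Then
$$[U-x_2,U]\subseteq[z,z+n)\qquad\text{and}\qquad[U-x_2,U+p]\subseteq W.$$
Let $\phi:W\to\mathbb Z_n$ be reduction modulo $n$.

The first band of the child consists of the edges $\{w,w+p\}$, taken modulo $n^+$, for $w\in W\setminus[U-x_2,U]$. For $w\ge z+n$, this edge is $\{w,w-n\}$. These edges connect each fiber of $\phi$ and join no two different fibers. For $w<z+n$, both $w$ and $w+p$ lie in $W$, and $\phi$ maps these edges onto the first band of the parent.

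The edges of the child's second band, and its four end edges, have both ends in $[U-x_2,U+p]$. So $\phi$ maps them to the corresponding edges of the parent. It follows that the components of the child are the preimages under $\phi$ of the components of the parent. This proves (G1).

There are $x_1\ge3$ choices for $z$, and they are distinct modulo $n^+$. Three consecutive nodes of $\mathbb Z_{n^+}$ fail to be consecutive integers in $W$ for at most two of these choices. For any other choice, $\phi$ maps them to three consecutive nodes of $\mathbb Z_n$. This proves (G2). ■

**Claim 2.** Up to rotation, a child determines its type, its parent, and the integers chosen to form it.

*Proof.* A child of type 1 has $q_1^+=n^+-p=n>x_2^+$. A child of type 2 has $q_2^+>x_1^+$. By (4), these inequalities cannot both hold, so the type is determined.

For type 1 we recover $n=q_1^+$, $x_2=x_2^+$ and $x_1=n-x_2$. Reading the four points along the complement of the arc of length $q_1^+$ gives $U_1,V_1,U_2,V_2$ up to a common translation. Reducing them modulo $n$ gives the parent up to rotation. ■

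We next list the children of type 1. Put $\bar q_i=q_i/n$. The two possible orders of $U_1$ and $V_1$ give $p=jn+q_1$ and $p=jn-q_1$, for integers $j\ge1$.

In either case, the interval between $U_1$ and $V_1$ contains $j$ representatives of $u_2$ and $j$ representatives of $v_2$. So each $j$ and each sign give $j^2$ children, indexed by $\ell,\ell'\in\{1,\dots,j\}$. They satisfy
$$R:=\frac{n^+}{n}=j+1\pm\bar q_1,\qquad \bar q_1^{\,+}=\frac1R,\qquad \bar q_2^{\,+}=\frac{|\bar q_2+\ell-\ell'|}{R}.\tag{5}$$

Let $D=4.2$, and give a good configuration the *weight*
$$n^{-D}\Big(1+\tfrac35\big(\bar q_1^{\,2}+\bar q_2^{\,2}\big)\Big).$$

**Claim 3.** There is a constant $J$ such that, for every good configuration, the children of both types with $j\le J$ have total weight at least that of their parent.

*Proof.* The average of $(\bar q_2+\ell-\ell')^2$ over $\ell$ and $\ell'$ is $\bar q_2^{\,2}+(j^2-1)/6$. By (5), the children of type 1 with a given $j$ and a given sign have total weight
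$$n^{-D}j^2\Big[R^{-D}+\tfrac35R^{-D-2}\Big(\tfrac{j^2+5}{6}+\bar q_2^{\,2}\Big)\Big].$$
For $0\le q<h$ and $d>0$, the binomial series gives
$$(h+q)^{-d}+(h-q)^{-d}\ge2h^{-d}+d(d+1)h^{-d-2}q^2.$$
Define
$$A_r=\sum_{j\ge1}\frac{j^2}{(j+1)^{D+r}},\qquad B_r=\sum_{j\ge1}\frac{j^2(j^2+5)}{6(j+1)^{D+r}}.$$
Summing over $j$ and both signs, the children of type 1 have total weight at least $n^{-D}$ times
$$2A_0+1.2B_2+(21.84A_2+26.784B_4)\,\bar q_1^{\,2}+1.2A_2\,\bar q_2^{\,2}.$$
Adding the symmetric expression for type 2 gives
$$4A_0+2.4B_2+(23.04A_2+26.784B_4)\big(\bar q_1^{\,2}+\bar q_2^{\,2}\big).\tag{6}$$

The first nine terms of the series show that $A_2>0.0212$ and $B_4>0.0045$. The first eight terms of $A_0$ and $B_2$ sum to more than $0.17706$ and $0.03198$, respectively. The summands of these two series are convex functions of $j$ for $j\ge9$. So each remainder is at least half the ninth term plus the integral from $9$ to $\infty$, which exceeds $0.04959$ and $0.00754$, respectively. Thus $A_0>0.2266$ and $B_2>0.0395$.

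The constant term in (6) is therefore greater than $1.001$, and the coefficient of $\bar q_1^{\,2}+\bar q_2^{\,2}$ is greater than $0.608$. Both remain above $1$ and $3/5$, respectively, when the series are truncated at a sufficiently large $J$. ■

Consider the tree of descendants of the root, using only children with $j\le J$. Each step strictly increases the order, by a factor of at most $J+2$. By Claims 1 and 2, the members of the tree are good and are pairwise distinct up to rotation.

For $N\ge9$, stop each branch at the first configuration of order greater than $N$. By Claim 3, the stopped configurations have total weight at least that of the root. Each has weight at most $2N^{-D}$. So there are $\Omega(N^D)$ of them, and their orders lie in $(N,(J+2)N]$.

Put $d_i=v_i-u_i\in\mathbb Z_n$. There are $O(N^3)$ possible triples $(n,d_1,d_2)$, so one triple is shared by $\Omega(N^{D-3})$ of these configurations. By (G2), at least $n/2$ of the $n$ rotations of each one place the nodes $0$ and $1$ in different components. We obtain $\Omega(N^{D-2})=\Omega(N^{2.2})$ distinct good configurations that separate $0$ from $1$ and share $n,d_1,d_2$.

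It remains to realize them in a single system. Its nodes are $\mathbb Z_n$, with terminals $0$ and $1$, and new nodes $o_{i,w}$ for $i=1,2$ and $0\le w<2n$. Reading elements of $\mathbb Z_n$ modulo $n$, define:

- list $2i-1$ consists of the edges $\{w,o_{i,w}\}$, in increasing order of $w$;
- list $2i$ consists of the edges $\{o_{i,w},w+d_i\}$, in decreasing order of $w$.

The size of the system is $8n=O(N)$.

Given one of our configurations, choose $l_1\equiv u_1$ and $l_2\equiv u_2-x_2$ in $[0,n)$, and put $r_i=l_i+x_i$. Band $i$ consists of the edges $\{w,w+d_i\}$ with $l_i<w<r_i$. Its end edges correspond to $w=l_i$ and $w=r_i$.

Take the edges with $w<r_i$ from list $2i-1$, and the edges with $w>l_i$ from list $2i$. Then $o_{i,w}$ subdivides an edge of band $i$ when $l_i<w<r_i$, and it is a leaf otherwise. The prefix graph therefore has two components, and they separate $0$ from $1$.

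The next edges of the two lists have $w=r_i$ and $w=l_i$. By (G1), they join the two components. So the vector of prefix lengths is tight. It determines $l_1,r_1,l_2,r_2$, and hence the configuration.

This proves the first statement. The second follows from Lemma 2(a) and Lemma 1(b). □

### 2.3 An Upper Bound with Exponent Below $k$

**Theorem 3** *Let $\eta=1/30000$. For every sufficiently large fixed $k$, we have $T_k(n)=O(n^{k/(1+\eta)})$.*

The proof must use a property of graphs that general matroids lack. Indeed, prefixes of $k$ long lists of generic vectors in dimension $n-1$ span $\binom{n+k-3}{k-1}$ different hyperplanes. The property we use is that an edge touches only two nodes.

Fix a system of $k$ lists on $n$ nodes. For $y\in\mathbb Z_+^k$, write $|y|=\sum_iy_i$, let $\kappa(y)$ be the number of components of $G(y)$, and put
$$\nu(y)=\kappa(y)+|y|-n.$$
When no list is exhausted, $\nu(y)$ is the number of edges of $G(y)$ outside a spanning forest. Both $\nu(y)$ and $|y|-\nu(y)=n-\kappa(y)$ are nonnegative and nondecreasing in every coordinate.

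Put $L=400$, $\theta=1-1/L$ and $z=n/(n+k)$. Let $Y=(Y_1,\dots,Y_k)$ have independent coordinates in $\mathbb Z_+$ with
$$\Pr(Y_i\ge j)=\theta z^j\qquad(j\ge1).$$
The next lemma says that $G(Y)$ is very unlikely to be close to a forest.

**Lemma 3** *For fixed $k$ and all sufficiently large $n$, every system of $k$ lists on $n$ nodes satisfies*
$$\Pr\big(\nu(Y)\le\eta n+2\big)\le e^{-0.000289\,k}.$$

*Proof.* Let $\tau_i(v)$ be the position of the first edge of list $i$ that contains the node $v$, or $\infty$ if there is none. Then $v$ is isolated in $G(Y)$ with probability at least $\prod_i(1-z^{\tau_i(v)})$. For given $i$ and finite $j$, at most two nodes have $\tau_i(v)=j$.

Since $z^{-r}-1\ge rk/n$, we have
$$-\sum_{j\ge1}\ln(1-z^j)=\sum_{r\ge1}\frac{1}{r(z^{-r}-1)}\le\frac nk\cdot\frac{\pi^2}{6}.$$
The inequality of arithmetic and geometric means, applied over the nodes, gives
$$\mathbb E\,\kappa(Y)\ge n\exp\Big(\frac{2k}{n}\sum_{j\ge1}\ln(1-z^j)\Big)\ge e^{-\pi^2/3}\,n>0.037\,n.$$
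Also $\mathbb E|Y|=k\theta z/(1-z)=\theta n$. Hence $\mathbb E\,\nu(Y)>0.0345\,n$. For large $n$, the event in the lemma implies $\nu(Y)\le\mathbb E\,\nu(Y)-0.034\,n$.

Harris's inequality [12] states that two bounded functions of independent variables, both nonincreasing in every variable, have nonnegative covariance. Write $\nu$ for $\nu(Y)$ and let $\lambda>0$. Harris's and Jensen's inequalities give
$$\mathbb E\,e^{-\lambda|Y|}\ \ge\ \mathbb E\,e^{-\lambda\nu}\cdot\mathbb E\,e^{-\lambda(|Y|-\nu)}\ \ge\ \mathbb E\,e^{-\lambda\nu}\cdot e^{-\lambda\mathbb E|Y|+\lambda\mathbb E\nu}.$$
For $n\ge Lk$ we have $\mathbb E\,Y_i^2=\theta n(2n+k)/k^2\le2n^2/k^2$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
$$\mathbb E\,e^{-\lambda(\nu-\mathbb E\nu)}\le\prod_{i=1}^k\mathbb E\,e^{-\lambda(Y_i-\mathbb EY_i)}\le e^{\lambda^2n^2/k}.$$
Markov's inequality with $\lambda=0.017\,k/n$ bounds the required probability by $e^{-0.017^2k}$. □

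*Proof. (of Theorem 3)* Put $\beta=k/(1+\eta)$, and let $k$ be large enough that $4e^{-k/50000}\le1/(k+1)$. Choose $n_0=n_0(k)$ so that Lemma 3 and the estimates below hold for $n>n_0$. Put $A=2^{n_0}$.

We prove $T_k(n)\le An^\beta$ by induction on $n$. This is clear for $n\le n_0$. Consider a system of $k$ forests on exactly $n>n_0$ nodes.

For a prefix cut $C$, let $a_i(C)$ be the length of the longest prefix of list $i$ with no edge crossing $C$. The components of $G(a(C))$ are the two sides of $C$. In particular, $|a(C)|\ge n-2$.

Suppose that $0\ne y\le a(C)$. Then $2\le\kappa(y)<n$. Contract the components of $G(y)$ and remove loops from the lists. The cut $C$ remains a prefix cut, and different cuts remain different. By induction, for every $y\ne0$,
$$\big|\{C:a(C)\ge y\}\big|\le A\,\kappa(y)^\beta.\tag{7}$$

Call a prefix cut *long* if $|a(C)|\ge(1+\eta)n$, and *short* otherwise.

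**Claim 4.** There are at most $\frac{\beta}{\beta+1}An^\beta$ long cuts.

*Proof.* Count the triples $(C,i,j)$ with $C$ long and $1\le j\le a_i(C)$. Each long cut lies in at least $(1+\eta)n$ triples. The first $j$ edges of a list form a forest with $n-j$ components. By (7), the number of triples is therefore at most
$$kA\sum_{j=1}^{n-2}(n-j)^\beta\le\frac{kAn^{\beta+1}}{\beta+1}.$$
Dividing by $(1+\eta)n$ proves the claim. ■

**Claim 5.** There are at most $\frac{1}{\beta+1}An^\beta$ short cuts.

*Proof.* Let $\sigma(y)$ be the number of nonzero coordinates of $y$, and put $p=\theta(1-z)/(1-\theta z)$. Direct substitution gives
$$\Pr(Y=y)=(1-\theta z)^k\,p^{\sigma(y)}z^{|y|},\qquad z(1-p)=\frac1{1+Lk/n}.\tag{8}$$

Fix a short cut $C$ and write $a=a(C)$. Mark every list position independently with probability $p$. In list $i$, record the last marked position among $1,\dots,a_i$, or $0$ if there is none. A vector $y\le a$ is recorded with probability
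$$Q_a(y)=p^{\sigma(y)}(1-p)^{|a|-|y|}.$$
We have $Q_a(0)\le(1-p)^{n-2}$, and the right side tends to $e^{-(L-1)k}$ as $n\to\infty$. Hence, for large $n$,
$$\sum_{0\ne y\le a}Q_a(y)\ge\frac12.\tag{9}$$

Every $y\le a$ satisfies
$$\nu(y)\le\nu(a)\le\eta n+2\qquad\text{and}\qquad|a|-|y|\ge\kappa(y)-2.$$
Moreover $1-\theta z\ge1/L$ and $z^{-|a|}\le e^{(1+\eta)k}$. By (8),
$$\begin{aligned}
Q_a(y)&=\Pr(Y=y)\,(1-\theta z)^{-k}\,z^{-|a|}\,(1+Lk/n)^{-(|a|-|y|)}\\
&\le2L^ke^{(1+\eta)k}\,e^{-Lk\kappa(y)/n}\,\Pr(Y=y).
\end{aligned}\tag{10}$$
The factor $2$ covers the replacement of $(1+Lk/n)^{-(\kappa(y)-2)}$ by $e^{-Lk\kappa(y)/n}$. This is valid for large $n$, uniformly in $y$, because $\kappa(y)\le n$.

Now sum (9) over all short cuts, apply (10), and exchange the order of summation. By (7), a given $y\ne0$ occurs for at most $A\kappa(y)^\beta$ cuts. Since $\beta\le k$, every $\kappa>0$ satisfies
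$$\kappa^\beta e^{-Lk\kappa/n}\le\kappa^\beta e^{-L\beta\kappa/n}\le\Big(\frac n{eL}\Big)^\beta.$$
Only vectors with $\nu(y)\le\eta n+2$ occur in the sum. So the number of short cuts is at most
$$4An^\beta\,(eL)^{k-\beta}e^{\eta k}\,\Pr\big(\nu(Y)\le\eta n+2\big).$$
We have $k-\beta\le\eta k$ and $e^2L<e^8$. By Lemma 3, the last expression is at most
$$4An^\beta e^{(8\eta-0.000289)k}\le4An^\beta e^{-k/50000}\le\frac{An^\beta}{\beta+1}.$$
■

Adding the bounds of Claims 4 and 5 completes the induction. □

## 3 Extensions

### 3.1 Near-Minimum Cuts and Approximate Pareto Sets

Allowing a fixed approximation factor changes the exponent only by a term independent of $k$.

**Theorem 4** *Let $\alpha\ge1$ and $r=\lceil2\alpha\rceil$. In a graph with $n$ nodes and $k$ nonnegative criteria, at most $n^{3r-3}(kn)^{\gamma k}$ cuts $C$ satisfy $c_\mu(C)\le\alpha f(\mu)$ for some $\mu\in S^k$ with $f(\mu)>0$.*

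*Proof.* If $n\le r$, the bound exceeds the total number of cuts. Otherwise, form random lists as in Lemma 1(a), and fix such a pair $C,\mu$.

When $j$ nodes remain in the contraction algorithm for $c_\mu$, the remaining edges have total cost at least $jf(\mu)/2$. If $C$ has survived so far, the next contracted edge therefore crosses it with probability at most $r/j$. So $C$ survives until $r$ nodes remain with probability at least
$$\prod_{j=r+1}^n\Big(1-\frac rj\Big)=\binom nr^{-1}\ge n^{-r}.$$
In that event, some $G(y)$ has $r$ components, each contained in one side of $C$.

Insert $r-2$ independent, uniformly random node pairs at the front of the first list. With probability at least $n^{-2(r-2)}$, they merge these components into the two sides of $C$. Thus $C$ is a prefix cut with probability at least $n^{-(3r-4)}$. The result follows from (2). □

A set of cuts is an *$\alpha$-approximate Pareto set* if, for every cut $C$, it contains a cut $Z$ with $c^i(Z)\le\alpha c^i(C)$ for all $i$.

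**Corollary 1** *(a) Every graph with $n$ nodes and $k$ nonnegative criteria has a $k$-approximate Pareto set of size at most $n^3(kn)^{\gamma k}$.*

*(b) Let $\varepsilon>0$, and let $k$ be fixed and sufficiently large in terms of $\varepsilon$. For every $\alpha\ge1$, there are graphs with at most $n$ nodes and $k$ nonnegative criteria in which every $\alpha$-approximate Pareto set has size $\Omega(n^{(\gamma-\varepsilon)k})$.*

*Proof.* (a) Choose one cut for each facet of $f$. Given $C$ and $\tau>0$, take $\mu_i$ proportional to $1/(c^i(C)+\tau)$. Some chosen cut $Z$ is minimum for $\mu$, so
$$\sum_i\frac{c^i(Z)}{c^i(C)+\tau}\le\sum_i\frac{c^i(C)}{c^i(C)+\tau}\le k.$$
There are finitely many chosen cuts, so we may let $\tau\to0$. The size bound is Theorem 1(a).

(b) Use the systems from the proof of Theorem 1(b), and take $K>\alpha m$ in Lemma 1(b). The cut of a tight vector is then cheaper than every other cut by a factor greater than $\alpha$ under its own multipliers. It therefore belongs to every $\alpha$-approximate Pareto set. □

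### 3.2 Hypergraphs

A hypergraph has *rank* at most $\rho$ if each of its edges contains at most $\rho$ nodes. An edge crosses a cut if it meets both sides. As in [1], we compare the hypergraph with a graph whose cut costs are within a bounded factor.

**Theorem 5** *Let $\rho\ge2$. A hypergraph of rank at most $\rho$ with $n$ nodes and $k$ nonnegative criteria has parametric complexity at most $n^{6\rho-9}(kn)^{\gamma k}$. For fixed $\rho$, the worst-case exponent is therefore $(\gamma+o(1))k$ as $k\to\infty$.*

*Proof.* Replace each hyperedge $e$ by a star on its nodes, and give each edge of the star the cost vector of $e$. Let $c'_\mu$ denote costs in the resulting graph. For all $C$ and $\mu$,
$$c_\mu(C)\le c'_\mu(C)\le(\rho-1)\,c_\mu(C).$$
Hence a minimum cut of positive cost in the hypergraph is within a factor $\rho-1$ of the minimum in the graph, and that minimum is also positive.

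As in Lemma 1(a), either $f\equiv0$ or every facet is defined by such a cut. Theorem 4 with $\alpha=\rho-1$ gives the upper bound. The lower bound follows from Theorem 1(b), since graphs have rank $2$. □

## References

1. Aissi, H., Mahjoub, A.R., McCormick, S.T., Queyranne, M.: A strongly polynomial time algorithm for multicriteria global minimum cuts. In: IPCO 2014, LNCS 8494, pp. 25–36 (2014)
2. Aissi, H., Mahjoub, A.R., McCormick, S.T., Queyranne, M.: Strongly polynomial bounds for multiobjective and parametric global minimum cuts in graphs and hypergraphs. Mathematical Programming 154, 3–28 (2015)
3. Aissi, H., McCormick, S.T., Queyranne, M.: Faster algorithms for next breakpoint and max value for parametric global minimum cuts. arXiv:1911.11847 (2019)
4. Armon, A., Zwick, U.: Multicriteria global minimum cuts. Algorithmica 46(1), 15–26 (2006)
5. Arnoux, P., Starosta, Š.: The Rauzy gasket. In: Further Developments in Fractals and Related Fields, pp. 1–23. Birkhäuser (2013)
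6. Beideman, C., Chandrasekaran, K., Xu, C.: Multicriteria cuts and size-constrained $k$-cuts in hypergraphs. arXiv:2006.11589 (2020)
7. Chandrasekaran, K., Chekuri, C., Zhu, W.: Multiobjective hypergraph min-cut in quasi-polynomial time. arXiv:2609.04389 (2026)
8. Clarkson, K.L., Shor, P.W.: Applications of random sampling in computational geometry, II. Discrete & Computational Geometry 4, 387–421 (1989)
9. Cong, Y., Xu, C., Zhao, Y.: Derandomizing Karger's contraction algorithm for matroids. arXiv:2608.16298 (2026)
10. Dynnikov, I.A.: Interval identification systems and plane sections of 3-periodic surfaces. Proceedings of the Steklov Institute of Mathematics 263, 65–77 (2008)
11. Gaboriau, D., Levitt, G., Paulin, F.: Pseudogroups of isometries of $\mathbb R$ and Rips' theorem on free actions on $\mathbb R$-trees. Israel Journal of Mathematics 87, 403–428 (1994)
12. Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proceedings of the Cambridge Philosophical Society 56, 13–20 (1960)
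13. Karger, D.R.: Enumerating parametric global minimum cuts by random interleaving. In: Proceedings of STOC 2016, pp. 542–555 (2016)
14. Karger, D.R., Stein, C.: A new approach to the minimum cut problem. Journal of the ACM 43(4), 601–640 (1996)
15. Mulmuley, K.: Lower bounds in a parallel model without bit operations. SIAM Journal on Computing 28(4), 1460–1509 (1999)
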